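# Worst-case thresholds for Lasso-Zero: how much straw a haystack needs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lasso-Zero overfits the response with the help of Gaussian noise dictionaries, then discards the coefficients below a level calibrated on pure noise. We ask how high this level can be for an arbitrary standardized $n\times p$ design. For the Lasso with any penalty $\lambda>0$, we show that $4\lambda|\hat\beta_j|/\sigma^2$ is stochastically smaller than $\chi^2_1$ under the null model, however collinear the design. This gives the worst-case threshold with its exact constant. For Lasso-Zero with dictionaries of $q\ge n$ columns, the worst-case threshold, floored at the standard error $\sigma/\sqrt n$, equals
$$\sigma\Big(\frac1{\sqrt n}+\frac{n}{(q-n+1)^{3/2}}+\min\Big\{1,\frac{p}{q\sqrt n}\Big\}\Big)$$
up to logarithmic factors. The default $q=n$ is thus a critical value. When $p$ is of order $n$, doubling it lowers the worst case from about $\sigma n$ to about $\sigma/\sqrt n$.

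## 1 Introduction

### 1.1 Thresholding an overfitted linear model

Consider the model $y=X\beta^0+\epsilon$, with $X\in\mathbb R^{n\times p}$ and $\epsilon\sim N_n(0,\sigma^2I)$. We call $X$ *standardized* if its columns have norm $\sqrt n$. The support of $\beta^0$ is commonly estimated with the Lasso
$$\hat\beta^{\rm lasso}_\lambda\in\arg\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1. \tag{1}$$
At $\lambda=\sigma\sqrt{2n\log p}$, the Lasso of pure noise vanishes with high probability for every standardized design. This is the universal threshold of Donoho and Johnstone (1994).

Descloux and Sardy (2018) propose to overfit first and to threshold afterwards. Their estimator, Lasso-Zero, draws a noise dictionary $G\in\mathbb R^{n\times q}$ with i.i.d. $N(0,1)$ entries, the "straw", and solves
$$\min_{\beta,\gamma}\ \|\beta\|_1+\|\gamma\|_1\quad\text{s.t.}\quad y=X\beta+G\gamma. \tag{2}$$
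The componentwise median of the solutions for $M$ independent dictionaries is then thresholded. They recommend $q=n$ and use $M=30$.

The level is the quantile universal threshold (QUT) of Giacobino et al. (2017), an upper quantile of the largest coefficient fitted to pure noise. It is simulated separately for each $X$. Since all variables share it, a few collinear columns could inflate it and hide every true signal. Is there a threshold that works for all designs, and how does it depend on the amount of straw?

### 1.2 Approach and contribution

Without straw there is no such threshold, because two nearly equal columns can make the basis pursuit coefficients arbitrarily large. For the Lasso with a small penalty, the elementary bound valid for all designs is $4\lambda\|\hat\beta^{\rm lasso}_\lambda(\epsilon)\|_1\le\|\epsilon\|_2^2$. It gives a threshold of about $n\sigma^2/(4\lambda)$.

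We show that this bound localizes: any $k$ coefficients satisfy it with $k$ degrees of freedom in place of $n$ (Theorem 1). The threshold drops to $\sigma^2\log p/(2\lambda)$, and the constant is sharp. Orthogonal designs are least favorable down to half the universal penalty, and collinear designs take over below it (Corollary 1).

We then bound the law of the solution of (2) by a mixture of Lasso laws. This yields the worst-case QUT of Lasso-Zero (Theorem 2). Up to logarithmic factors, the main cases are as follows.

| Dictionary size | Worst-case QUT |
|---|---|
| $q=n$ | $\sigma n$ |
| $2n\le q\le p/\sqrt n$ | $\sigma$ |
| $q\ge2n$ and $p/\sqrt n\le q\ll p$ | $(p/q)\,\sigma/\sqrt n$ |
| $q\ge\max\{2n,p\}$ | at most $\sigma/\sqrt n$ |

### 1.3 Related work

The theory in Descloux and Sardy (2018) covers only $q=0$. Saligrama and Zhao (2011), Tardivel and Bogdan (2022) and Descloux et al. (2022) also analyze estimators without noise dictionaries. Li and Wei (2021) and Wang et al. (2022) determine the $\ell_2$ error of noisy basis pursuit for Gaussian designs. Sup-norm bounds for the Lasso are available for large penalties, under incoherence (Lounici, 2008) or for Gaussian designs (Bellec and Zhang, 2022).

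The closest result on random dictionaries concerns the Noise Collector of Moscoso et al. (2020). It weights $\|\beta\|_1$ by a factor of order $\sqrt{\log n}$ and uses a superlinear dictionary, so that $\hat\beta=0$ on pure noise. That is the analogue of the universal penalty. In (2), a positive fraction of the null variables may be active.

The closest argument to ours is due to Bellec and Tsybakov (2017). They combine the Lipschitz property of the fit (Tibshirani and Taylor, 2012) with Gaussian isoperimetry to control the prediction error. We keep a monotonicity term that their argument discards, and we use the waist inequality of Gromov (2003).

Three known ideas lie behind our comparison of (2) with (1):

- Random columns act as a penalty, as Kobak et al. (2020) observed for ridge regression.
- Gaussian $\ell_1$ problems behave like soft thresholding at an inflated noise level (Bayati and Montanari, 2012).
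- The Lasso and its subgradient have an explicit joint density (Zhou, 2014).

### 1.4 Organization of the paper

Section 2 defines the worst-case thresholds. Sections 3.1 and 3.2 determine them for the Lasso and for Lasso-Zero, and Section 3.3 considers nonzero signals. Section 4 is a discussion. The longer proofs are in the appendix.

**Notation:** $Z$ is standard normal and $\Psi(t)=\mathbb P(|Z|>t)$. We write $Y\preceq Y'$ if $\mathbb P(Y>t)\le\mathbb P(Y'>t)$ for all $t$. Soft thresholding at level $t$ is ${\rm soft}_t$, and $\|\cdot\|$ is the Euclidean norm. We set $K=\{u\in\mathbb R^n:\|X^Tu\|_\infty\le1\}$.

## 2 Worst-case quantile universal thresholds

When (1) or (2) has several solutions, any measurable choice may be used. Let $\hat\beta^{\ell_1}$ be the componentwise median of the $M$ solutions of (2). For even $M$, the median is the average of the two middle values.

**Definition 1.** Fix $\alpha\in(0,1/2)$. The QUT of an estimator $\hat\beta$ is the $(1-\alpha)$-quantile of $\|\hat\beta\|_\infty$ when $y=\epsilon$. Its supremum over all standardized $n\times p$ designs is denoted by $\tau^{\rm lasso}(\lambda)$ for $\hat\beta^{\rm lasso}_\lambda$, and by $\tau^{\rm lass0}(q,M)$ for $\hat\beta^{\ell_1}$.

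These are the smallest levels at which thresholding recognizes the null model with probability at least $1-\alpha$ on every standardized design.

## 3 Theoretical results

### 3.1 A chi-square bound for the Lasso

For $x\ge0$, define
$$\psi_\lambda(x)=\max_{0<b\le\sqrt n}\frac{(bx-\lambda)_+}{b^2}=\begin{cases}(x/\sqrt n-\lambda/n)_+&\text{if }x\le2\lambda/\sqrt n,\\ x^2/(4\lambda)&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Let $X$, $\beta^0$ and $\lambda>0$ be arbitrary. Let $T\subset\{1,\dots,p\}$ and $k={\rm rank}(X_T\mid X\beta^0)$. Then $\hat\beta=\hat\beta^{\rm lasso}_\lambda$ satisfies*
$$4\lambda\big(\|\hat\beta_T\|_1-\|\beta^0\|_1\big)\preceq\sigma^2\chi^2_k. \tag{3}$$
*If $\beta^0=0$ and $X$ is standardized, then also $|\hat\beta_j|\preceq\psi_\lambda(\sigma|Z|)$ for every $j$. Both bounds hold for the maximum over all solutions of (1).*

Thus the other $p-1$ columns can do no more harm to $\hat\beta_j$ than shortening $X_j$ would do in a regression on $X_j$ alone. The next result shows that they can do that much harm.

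**Corollary 1.** *For all $n$, $p$ and $\lambda>0$,*
$$\tau^{\rm lasso}(\lambda)\le\psi_\lambda\big(\sigma\Psi^{-1}(\alpha/p)\big)\le\frac{\sigma^2\log(p/\alpha)}{2\lambda}.$$
*Let $\lambda_{\rm u}=\sigma\sqrt{2n\log p}$ and fix $\delta\in(0,1/2)$. If $p\to\infty$ with $p\le n$, then*
$$\tau^{\rm lasso}(\lambda)\sim\begin{cases}\sigma^2\log p/(2\lambda)&\text{if }\sigma\sqrt{n/p}\le\lambda\le\lambda_{\rm u}/2,\\ (\lambda_{\rm u}-\lambda)/n&\text{if }\lambda_{\rm u}/2\le\lambda\le(1-\delta)\lambda_{\rm u}.\end{cases}$$

At $\lambda=\sigma\sqrt n$, the Lasso may fit a fixed fraction of the noise. Even then, arbitrary collinearity raises the threshold by a factor of order at most $\sqrt{\log p}$ over the orthogonal case.

### 3.2 The size of the noise dictionaries

Set
$$R=\frac1{\sqrt n}+\frac n{(q-n+1)^{3/2}}+\min\Big\{1,\frac p{q\sqrt n}\Big\}.$$

**Theorem 2.** *Fix $\nu\ge2$. Let $\log^3n\le p\le n^\nu$ and $n\le q\le n^\nu$.*

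*(a) There is $C=C(\alpha,\nu)$ such that, for large $n$ and every $M$,*
$$\tau^{\rm lass0}(q,M)\le C\sigma R\log^3n.$$
*If $p+q\le\nu n$, then $\log^3n$ can be replaced by $\log n$.*

*(b) For each fixed $M$ there is $c=c(\alpha,\nu,M)>0$ such that, for large $n$,*
$$\tau^{\rm lass0}(q,M)+\sigma/\sqrt n\ge c\,\sigma R/\log^9n.$$

The proof shows that, with high probability, a solution of (2) on pure noise that uses $m\ge n^{1/3}$ columns of $G$ satisfies
$$\|\hat\beta\|_\infty\le C(1+\|u\|)\,\frac{\|\hat\beta\|_1+\|\hat\gamma\|_1}{m}\,\log n, \tag{4}$$
where $u$ is the dual solution. The last two terms of $R$ correspond to two ways in which this bound can be large. If $X$ has low rank and $q$ is close to $n$, the straw must solve a nearly square linear system, which inflates both $\|u\|$ and $\|\hat\gamma\|_1$. If $p\gg q$, the columns of $X$ can crowd out the straw, which makes $m$ small.

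### 3.3 Guarantees in the presence of a signal

No method can avoid false discoveries on all designs while retaining power, since a null column may duplicate a relevant one. Reported signs, however, can be made reproducible.

**Proposition 1.** *Let $y\sim N_n(\mu,\sigma^2I)$, with $\mu$ and $X$ arbitrary, and let $\tau=\sigma^2\log(p/\alpha)/(2\lambda)$. There is a deterministic $s\in\{\pm1\}^p$ such that, with probability at least $1-\alpha/2$, every $j$ with $|\hat\beta^{\rm lasso}_{\lambda,j}|>\tau$ has sign $s_j$.*

*Proof.* Let $A_\pm$ be the set of responses having a solution with $\pm\beta_j>\tau$. Take $y\in A_+$ and $y'\in A_-$, with such solutions $\beta,\beta'$ and residuals $r,r'$. The vectors $X^Tr/\lambda$ and $X^Tr'/\lambda$ are subgradients of $\|\cdot\|_1$ at $\beta$ and $\beta'$. Every coordinate therefore contributes nonnegatively to $(r-r')^TX(\beta-\beta')$, and coordinate $j$ contributes at least $4\lambda\tau$.

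Since $y-y'=(r-r')+X(\beta-\beta')$, we get $\|y-y'\|^2\ge16\lambda\tau$. By Lemma 1(a) below, one of $A_\pm$ has probability at most $\frac12\Psi(2\sqrt{\lambda\tau}/\sigma)\le\alpha/(2p)$. Let $s_j$ be the sign of the other set, and sum over $j$. ∎

So two independent replications of an experiment select some variable with opposite signs with probability at most $\alpha$.

A low threshold does not guarantee power. Theorem 1 of Descloux and Sardy (2018) requires signals as large as the $\ell_1$ norm of the basis pursuit fit to $\epsilon$. That norm is of order $\sigma\sqrt n$ in the next example, so the requirement cannot be improved under their assumption. The mechanism resembles the "crowds" of Chatterji and Long (2022).

**Proposition 2.** *Let $e_0,\dots,e_{n-1}$ be orthonormal. Let $X_1=\sqrt n\,e_0$, let the other columns be $\sqrt{n/2}\,(e_i\pm e_0)$ for $1\le i<n$, and let $\beta^0$ be supported on $\{1\}$. The uniform irrepresentable condition holds. Yet there is $c>0$ such that, if $|\beta_1^0|\le c\sigma\sqrt n$, then $\hat\beta_1=0$ with probability tending to one. This holds for basis pursuit and for the Lasso with any $\lambda\le\sigma\sqrt n$.*

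*Proof.* The irrepresentable constant is $1/\sqrt2$. Take the residual with $e_0$-component zero and with $e_i$-components equal to $e_i^T\epsilon$ clipped at $\pm\lambda\sqrt{2/n}$. The optimality conditions allow the fitted value ${\rm soft}_{\lambda\sqrt{2/n}}(e_i^T\epsilon)$ to be shared in any proportion between the two columns of pair $i$. So this residual is attained, and is optimal, as soon as
$$|e_0^Ty|\le\sum_{i\ge1}|{\rm soft}_{\lambda\sqrt{2/n}}(e_i^T\epsilon)|. \tag{5}$$
The right side is of order $\sigma n$, so (5) holds with high probability for small $c$. The residual is orthogonal to $X_1$, which forces $\hat\beta_1=0$. For basis pursuit, use (5) with $\lambda=0$ and the dual vector $\sqrt{2/n}\sum_{i\ge1}{\rm sign}(e_i^T\epsilon)e_i$. ∎

## 4 Discussion

Noise dictionaries give basis pursuit a protection against collinearity that holds for every design. The protection is essentially complete when $q\ge\max\{2n,p\}$, and it is weakest at $q=n$. The latter fact may contribute to the loss of power that Descloux and Sardy report in their segmentation experiment, where the design is close to low rank. We have not proved this.

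Theorem 2 concerns the QUT for known $\sigma$, and we have not studied its pivotal version. Its logarithmic factors are not optimized. Its lower bound keeps $M$ fixed, and it would be useful to know how far a growing number of dictionaries can compensate for their being square.

## A Proof of Theorem 1

We use two published results. Part (a) is the Gaussian isoperimetric inequality (Borell, 1975). Part (b) is the waist inequality of Gromov (2003), in the form for odd maps given by Akopyan and Karasev (2018, Theorem 4.2).

**Lemma 1.** *Let $\xi\sim N_n(0,I)$.*

*(a) If $\mathbb P(\xi\in A)\ge\mathbb P(Z\le x)$, then $\mathbb P({\rm dist}(\xi,A)\le t)\ge\mathbb P(Z\le x+t)$ for $t\ge0$. In particular, of two sets at distance at least $2t$, one has probability at most $\Psi(t)/2$.*

*(b) If $h:\mathbb R^n\to\mathbb R^k$ is odd and continuous, with $k\le n$, then ${\rm dist}(\xi,h^{-1}(0))^2\preceq\chi_k^2$.*

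*Proof of Theorem 1.* The Lasso residual $r(x)$ for the response $x$ is the projection of $x$ onto $\lambda K$, so it is odd and continuous in $x$. The map $h(x)=(X_T\mid X\beta^0)^Tr(x)$ takes values in a space of dimension $k$. Let $\epsilon'$ be a point of $h^{-1}(0)$ nearest to $\epsilon$, and let $D=\|\epsilon-\epsilon'\|$. By Lemma 1(b), $D^2\preceq\sigma^2\chi^2_k$.

Let $\beta'$ solve the Lasso for the response $\epsilon'$. Put $r=r(y)$, $r'=r(\epsilon')$, $z=X^Tr/\lambda$ and $z'=X^Tr'/\lambda$. Then $z$ and $z'$ are subgradients of $\|\cdot\|_1$ at $\hat\beta$ and $\beta'$. Since $h(\epsilon')=0$, we have $z'^T\beta^0=0$ and $z'_T=0$, and hence $\beta'_T=0$.

Each product $(z_j-z_j')(\hat\beta_j-\beta'_j)$ is nonnegative, and it equals $|\hat\beta_j|$ for $j\in T$. Moreover $X(\hat\beta-\beta'-\beta^0)=(\epsilon-\epsilon')-(r-r')$. With $\rho=\|r-r'\|$, it follows that
$$\lambda\big(\|\hat\beta_T\|_1-\|\beta^0\|_1\big)\le(r-r')^TX(\hat\beta-\beta'-\beta^0)\le\rho(D-\rho)\le D^2/4. \tag{6}$$
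This proves (3).

Now let $\beta^0=0$, $T=\{j\}$ and $\|X_j\|=\sqrt n$. If $\hat\beta_j\ne0$, then $\lambda=|X_j^T(r-r')|\le\sqrt n\,\rho$. So $b=\lambda/\rho$ is at most $\sqrt n$, and (6) gives $|\hat\beta_j|\le(bD-\lambda)/b^2\le\psi_\lambda(D)$. The function $\psi_\lambda$ is nondecreasing, and $D$ does not depend on the choice of $\hat\beta$. ∎

## B Proof of Corollary 1

The upper bounds follow from Theorem 1, a union bound and $\Psi(t)\le e^{-t^2/2}$.

Take $\sigma=1$ and $z=\sqrt{2\log p}$. Since $\Psi^{-1}(\alpha/p)\sim z$, the first upper bound is asymptotic to $\psi_\lambda(z)$ in the stated range, and $\psi_\lambda(z)$ is the claimed expression. For $\lambda\ge\lambda_{\rm u}/2$, an orthogonal design attains it.

For $\lambda<\lambda_{\rm u}/2$, put $b=2\lambda/z<\sqrt n$ and $l=\lfloor p/4\rfloor$. Take orthonormal vectors $e_0,e_1,\dots,e_l,e'_1,\dots,e'_{p-2l}$. Use the columns
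$$X_j=\sqrt{n-b^2}\,e_0+be'_j\quad(j\le p-2l),\qquad\sqrt{n/2}\,(e_i\pm e_0)\quad(1\le i\le l).$$
Set $\beta_j={\rm soft}_{z/2}(e_j'^T\epsilon)/b$ for $j\le p-2l$. As in the proof of Proposition 2, these coefficients extend to a Lasso solution whose residual is orthogonal to $e_0$, provided that
$$\Big|e_0^T\epsilon-\sqrt{n-b^2}\sum_j\beta_j\Big|\le\sum_{i=1}^l|{\rm soft}_{\lambda\sqrt{2/n}}(e_i^T\epsilon)|. \tag{7}$$

Write $x=\lambda/\sqrt n$, which lies in $[p^{-1/2},z/2]$. Since $\mathbb E\,{\rm soft}_t(Z)^2\le e^{-t^2/2}$, the left side of (7) is $O_P(zp^{3/8}/x)$. The right side has mean at least $cpe^{-x^2}/(1+x^2)$ and variance at most $pe^{-x^2}$. With high probability it therefore exceeds $c'p$ if $x\le1$, and $c'\sqrt p/\log p$ if $x>1$. In both cases (7) holds with probability tending to one.

All Lasso solutions have the same fit, and the $e_j'$-component of the fit is $b$ times the $j$th coefficient. Hence every solution has sup norm at least $\max_j|\beta_j|=(1+o_P(1))z^2/(4\lambda)$. ∎

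## C Proof of Theorem 2

By scale equivariance we take $\sigma=1$. Throughout, $y=\epsilon$, $n$ is large, and
$$d=q-n+1,\qquad N=p+q,\qquad k=\lceil\log^2n\rceil.$$
We fix a small $\eta>0$. The constants $c,C$ depend only on $\eta$ and $\nu$. We often use that the hazard rate $-\Psi'(t)/\Psi(t)$ lies between $c(1+t)$ and $1+t$ for $t\ge0$.

The dual of (2) maximizes $\epsilon^Tu$ over the polytope $P=K\cap\{u:\|G^Tu\|_\infty\le1\}$. Almost surely the maximizer $u$ is a unique vertex. Let $F$ be the face of $K$ containing $u$ in its relative interior, and let $m=\dim F$.

Almost surely, for every face of dimension $m$, any $m$ of the hyperplanes $\{G_l^Tx=\pm1\}$ with distinct indices meet its affine hull in exactly one point, and no $m+1$ of them meet there. So $\zeta=G^Tu$ has exactly $m$ entries equal to $\pm1$.

Let $(\hat\beta,\gamma)$ solve (2) and put $v=X\hat\beta$. By complementary slackness, $v$ lies in the normal cone $\mathcal N_F$ of $K$ along $F$, and $\zeta^T\gamma=\|\gamma\|_1$. Projecting $\epsilon=v+G\gamma$ onto the direction space of $F$ shows that, almost surely, $\gamma$ is unique and has exactly $m$ nonzero entries. Define
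$$a=\|u\|,\quad B=u^Tv=\|\hat\beta\|_1,\quad\Gamma=\|\gamma\|_1,\quad V=B+\Gamma=\epsilon^Tu.$$
When $m\ge1$, define also
$$\omega^2=1+\|\gamma\|^2,\qquad\lambda^2a^2=m\big(\Gamma/V+\|\gamma\|^2\big),\qquad\kappa=m/\lambda. \tag{8}$$
We will compare $\hat\beta$ with a Lasso of penalty $\lambda$ applied to noise of level $\omega$.

**Lemma 2.** *With probability at least $1-\eta$,*
$$a\le\frac{Cq}d,\qquad c\sqrt{\frac n{\log n}}\le V\le C\min\Big\{\sqrt{\frac{qn}d},\,a\sqrt n\Big\},\qquad\Psi(1/a)\ge\frac{cn}{N\log^2(eN/n)},$$
*and either $m=0$ or $\Gamma\ge1/(qn)$.*

*Proof. Upper bounds.* Rudelson and Vershynin (2009, Theorem 1.1) show that $\sigma_{\min}(G)\le x(\sqrt q-\sqrt{n-1})$ has probability at most $(Cx)^d+e^{-cq}$, with absolute constants. Since $a\,\sigma_{\min}(G)\le\|\zeta\|\le\sqrt q$, this bounds $a$.

The pair $(0,G^T(GG^T)^{-1}\epsilon)$ is feasible for (2), and its squared norm has the law of $\chi^2_n/\chi^2_d$. This gives $V\le C\sqrt{qn/d}$. Also $V\le a\|\epsilon\|$.

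*Lower bounds.* We use a Gaussian measure argument in the manner of Gluskin (1989). Let $\delta=1/(8\log(eN/n))$, and define $t$ by $\Psi(t)=\delta^2n/N$. Then $t^2\le C\log(eN/n)$.

With high probability, all columns of $(X\mid G)$ have norm at most $(1+\delta)\sqrt n$. By Šidák's (1967) inequality, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $t(1+\delta)\sqrt n\,P$ has measure at least $(1-\Psi(t))^N\ge e^{-2\delta^2n}$.

By Lemma 1(a), $\epsilon$ lies within distance $3\delta\sqrt n$ of this set with high probability. Also $\|\epsilon\|\ge(1-\delta)\sqrt n$ with high probability. Therefore
$$a\ge\frac V{\|\epsilon\|}\ge\frac{1-4\delta}{t(1+\delta)}\ge\frac1{t(1+10\delta)}.$$
This bounds $V$ from below. Since $\delta t(1+t)\le C$, it also gives $\Psi(1/a)\ge c\Psi(t)$.

*The bound on $\Gamma$.* Fix $G$ and $x>0$. Changing $\gamma_l$ without changing its sign preserves the optimality conditions. Hence the set of responses with $\gamma_l>x$ is, up to null sets, the translate by $xG_l$ of the set with $\gamma_l>0$. Their Gaussian measures differ by at most $x\|G_l\|$. Summing over $l$ and both signs gives $\mathbb P(0<\Gamma\le x)\le2qx\sqrt n$. ∎

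Let $\Lambda$ be the union of the sets ${\rm relint}(F)\times\mathcal N_F$ over the faces of $K$, with $n$-dimensional Lebesgue measure on each piece. Define $\Lambda'$ in the same way for the cube $[-1,1]^q$. Then $(u,v)\in\Lambda$ and $(\zeta,\gamma)\in\Lambda'$.

Let $\vartheta=(\lambda,\omega,\kappa,a)$ be a vector of positive constants. The maps
$$(u,v)\mapsto w=v+\lambda u,\qquad(\zeta,\gamma)\mapsto\xi=(\zeta+\kappa\gamma)/a$$
are bijections from $\Lambda$ onto $\mathbb R^n$ and from $\Lambda'$ onto $\mathbb R^q$, inverted by Euclidean projection. Let $Q_\vartheta$ be the law on $\Lambda\times\Lambda'$ under which $w\sim N_n(0,\omega^2I)$ and $\xi\sim N_q(0,I)$ are independent. On the pieces with $\dim F=\|\gamma\|_0=m$, its density is
$$g_\vartheta=\frac{(\lambda\kappa)^m}{(2\pi\omega^2)^{n/2}(2\pi a^2)^{q/2}}\exp\Big(-\frac{\|v+\lambda u\|^2}{2\omega^2}-\frac{\|\zeta+\kappa\gamma\|^2}{2a^2}\Big).$$

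**Lemma 3.** *The solution $(u,v,\zeta,\gamma)$ has a density $f$ on these pieces. At almost every point with $m\ge1$,*
$$f\le3\sqrt n\,\omega\,(1+2a^{-2}+2\|v\|^2)\,g_\vartheta,$$
*where $\vartheta$ is computed from that point by $a=\|u\|$ and (8), with $B=u^Tv$, $\Gamma=\|\gamma\|_1$ and $V=B+\Gamma$.*

*Proof.* Fix $F$, the support $A$ of $\gamma$, and the signs $\zeta_A$. Let the rows of $U\in\mathbb R^{m\times n}$ be an orthonormal basis of the direction space of $F$. A point of the piece is the solution exactly when it is a zero of the affine Gaussian field
$$(u,v,\gamma_A,\zeta_{A^c})\mapsto(v+G\gamma-\epsilon,\ G^Tu-\zeta).$$
This field is nondegenerate for $u\ne0$. Its absolute Jacobian determinant is $\det(UG_A)^2$, which is almost surely nonzero. The Kac–Rice formula (Azaïs and Wschebor, 2009, Theorem 6.2) therefore gives $f=Jf_0$. Here $f_0$ is the density of the field at $0$, and $J$ is the expectation of $\det(UG_A)^2$ given that the field vanishes.

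*Computing $f_0$.* Let $\Pi=I-uu^T/a^2$. Given $G^Tu=\zeta$, we have $G=u\zeta^T/a^2+\Pi G'$ with $G'$ standard Gaussian. Then $\epsilon-G\gamma\sim N(-\Gamma u/a^2,\ I+\|\gamma\|^2\Pi)$. Hence
$$f_0=\frac{\omega}{(2\pi\omega^2)^{n/2}(2\pi a^2)^{q/2}}\exp\Big(-\frac{\|\zeta\|^2+V^2}{2a^2}-\frac{\|v\|^2-B^2/a^2}{2\omega^2}\Big).$$

*Bounding $J$.* Given also $\epsilon-G\gamma=v$, the matrix $\Pi G'$ has mean $-\Pi v\gamma^T/\omega^2$ and covariance $\Pi\otimes(I-\gamma\gamma^T/\omega^2)$. Since $Uv=0$, the conditional mean of $UG_A$ is
$$a^{-2}\,Uu\,(\zeta_A+B\gamma_A/\omega^2)^T.$$
It has rank at most one and norm $\mu\le\sqrt m/a+\|v\|$.

After orthogonal changes of basis on both sides, $UG_A$ has independent entries with variances at most one. The determinant is affine in each entry, so raising the variances to one cannot decrease $J$. We may then rotate the mean into a single entry. This gives
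$$J\le m!+(m-1)!\,\mu^2\le m!\,(1+2a^{-2}+2\|v\|^2).$$

*Comparing the exponents.* Since $\lambda\kappa=m$, we have $f/g_\vartheta=\omega Jm^{-m}e^\Delta$, where
$$2a^2\Delta=(B+\lambda a^2)^2/\omega^2+2\kappa\Gamma+\kappa^2\|\gamma\|^2-V^2.$$
Put $H=\Gamma+V\|\gamma\|^2=V\omega^2-B$ and $t=a\sqrt{m/(VH)}$. By (8), $\lambda a^2=tH$, $\kappa=tV$ and $ma^2=t^2VH$. Substituting $B=V\omega^2-H$ and $\Gamma=H-V\|\gamma\|^2$ yields
$$2a^2(\Delta-m)=(t-1)^2\big(V^2\|\gamma\|^2-2VH+H^2/\omega^2\big).$$
This is nonpositive, because $V\|\gamma\|^2\le H\le V\omega^2$. The lemma now follows from $m!\,m^{-m}e^m\le3\sqrt m$. ∎

**Lemma 4.** *Fix orthonormal vectors $e_1,\dots,e_k,e_1',\dots,e_k'$. With probability at least $1-2\eta$, the conclusions of Lemma 2 hold and*

*(i) $\frac13q\Psi(1/a)-k\le m\le3q\Psi(1/a)+k$ and $q-m\ge\frac13q(1-\Psi(1/a))-k$.*

*On the same event, if $m\ge n^{1/3}$, then*

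*(ii) $c\lambda a^2/(1+a)\le\Gamma\le\sqrt m\,\|\gamma\|\le C\lambda a^2/(1+a)$;*

*(iii) $\|\hat\beta\|_\infty\le C\omega^2\log n/\lambda$;*

*(iv) $|e_i^Tv|\le2\omega\log n+\lambda|e_i^Tu|$ for all $i$, and $|e_i'^Tv|\ge\eta\omega-\lambda|e_i'^Tu|$ for all but at most $2\eta k$ indices $i$.*

*Proof.* If $m=0$, then $u$ is the unique maximizer of $\epsilon^Tu$ over $K$, which does not depend on $G$. This point satisfies $\|G^Tu\|_\infty\le1$ with conditional probability $(1-\Psi(1/a))^q$. So the probability that $m=0$ and (i) fails is at most $e^{-3k}$.

Now let $m\ge1$. On the event of Lemma 2, the entries of $\vartheta$ lie in $[n^{-C},n^C]$ and $\|v\|\le\sqrt n\,V\le n^C$. Round $\lambda,\kappa$ down and $\omega,a$ up to integer powers of $e^{1/q}$. The result $\vartheta'$ takes at most $n^C$ values. Since $u^Tv\ge0$ and $\zeta^T\gamma\ge0$, we have $g_\vartheta\le e^4g_{\vartheta'}$.

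By Lemma 3, for any Borel sets $E_{\vartheta'}\subset\Lambda\times\Lambda'$,
$$\mathbb P\big(\text{Lemma 2 holds},\ m\ge1,\ (u,v,\zeta,\gamma)\in E_{\vartheta'}\big)\le n^{C_0}\max_{\vartheta'}Q_{\vartheta'}(E_{\vartheta'}), \tag{9}$$
for a constant $C_0$. Because $1/a\le C\sqrt{\log n}$, rounding changes the parameters, $\Psi(1/a)$ and $1-\Psi(1/a)$ by factors $1+o(1)$. It thus suffices to verify the following facts under $Q_\vartheta$, for fixed $\vartheta$, with failure probability $O(n^{-C_0-1})$.

For (i), note that $\kappa\gamma_l/a={\rm soft}_{1/a}(\xi_l)$. So $\|\gamma\|_0$ is binomial with parameters $q$ and $\Psi(1/a)$. Chernoff's bound gives (i) with $2$ in place of $3$.

For (ii), condition on the support of $\gamma$, of size $m\ge n^{1/3}$. On it, the variables $Y_l=\kappa|\gamma_l|(1+a)/a^2$ are i.i.d. By the hazard rate bounds, they have density at most one and tails at most $e^{-cy}$. Rosenthal's moment inequality, of a large fixed order, shows that their average is at least $1/4$ and the average of their squares is at most $C$. At the solution, where $\lambda\kappa=m$, this is (ii).

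For (iii), every $\beta$ with $X\beta=v$ and $\|\beta\|_1=u^Tv$ solves the Lasso with response $w\sim N_n(0,\omega^2I)$ and penalty $\lambda$. Apply (3) to each coordinate.

For (iv), the variables $e_i^Tw/\omega$ and $e_i'^Tw/\omega$ are independent standard normals. Except with probability $e^{-c\log^2n}$, all the former are at most $\log n$ in absolute value, and at most $2\eta k$ of the latter lie in $(-\eta,\eta)$. ∎

*Proof of Theorem 2(a).* Take $\eta=\alpha/5$ and work on the event of Lemma 4. Suppose that $m\ge n^{1/3}$. By (8) and (ii),
$$\lambda^2a^2\ge\frac{m\Gamma}V\ge\frac{cm\lambda a^2}{(1+a)V},$$
so $1/\lambda\le C(1+a)V/m$. Part (ii) also gives $\|\gamma\|^2/\lambda\le Ca\Gamma/m$. Together with (iii), these two bounds prove (4). We distinguish three cases.

If $a\ge1$, then $m\ge cq$ by (i). By (4) and Lemma 2,
$$\|\hat\beta\|_\infty\le C\sqrt{qn}\,d^{-3/2}\log n\le CR\log n.$$

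If $a<1$ and $p\le q\sqrt n$, then (i) and Lemma 2 give
$$m\ge\frac{cqn}{N\log^2(eN/n)}\ge n^{1/3}. \tag{10}$$
Since $V\le C\sqrt n$, (4) gives $\|\hat\beta\|_\infty\le CR\log^2(eN/n)\log n$.

If $a<1$ and $p>q\sqrt n$, then $R\ge1$ and we argue directly. Fix $G$ and $j$. Let $A_\pm$ be the set of responses having a primal-dual solution with $\|u\|\le1$ and $\pm\beta_j>t$. Then $A_-=-A_+$. For $x\in A_+$ and $x'\in A_-$, with such dual solutions $u,u'$, monotonicity of subgradients gives
$$4t\le(u-u')^T(x-x')\le2\|x-x'\|.$$
By Lemma 1(a), $\mathbb P(\epsilon\in A_+\cup A_-)\le\Psi(t)$. Taking $t=\sqrt{2\log(pn)}$ gives $\|\hat\beta\|_\infty\le C\sqrt{\log n}$, outside an event of probability $1/n$.

So a single dictionary violates the claimed bound with probability at most $\alpha/2$. By Markov's inequality, fewer than $M/2$ dictionaries violate it, with probability at least $1-\alpha$. The median then obeys the same bound. ∎

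*Proof of Theorem 2(b).* Choose $\eta$ with $5M\eta<1/2-\alpha$. Let $E$ be the span of the vectors $e_i,e_i'$ of Lemma 4. For some $b\le\sqrt n/\log^2n$, include in $X$ the $k$ pairs of columns
$$X_i^\pm=\sqrt{n-b^2}\,e_i\pm be_i',$$
and take all other columns in $E^\perp$. Every $u\in K$ then satisfies
$$|e_i^Tu|+|e_i'^Tu|\le1/b. \tag{11}$$

*Reduction.* Suppose that $\lambda\le b\omega/\log n$, $\omega\ge\omega_0$ and $m\ge n^{1/3}$ on the event of Lemma 4, up to an event of probability $o(1)$. We claim that the QUT is then at least $t=\eta\omega_0/(8b)$.

By (iv) and (11), all but $2\eta k$ of the pairs satisfy
$$b\,|\hat\beta_i^+-\hat\beta_i^-|\ge\eta\omega/2,\qquad\sqrt{n-b^2}\,|\hat\beta_i^++\hat\beta_i^-|\le3\omega\log n.$$
These imply $|\hat\beta_i^+|\ge t$. Averaging over $i$, some fixed $i$ has $\mathbb P(|\hat\beta_i^+|<t)\le5\eta$.

Given $\epsilon$, the $M$ copies of $\hat\beta_i^+$ are i.i.d., so exactly $M/2$ of them are positive with probability at most $1/2$. If this tie does not occur and all copies have absolute value at least $t$, then so does their median. That happens with probability at least $1/2-5M\eta>\alpha$, which proves the claim.

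It remains to treat the last two terms of $R$. A term that is at most $n^{-1/2}\log^9n$ needs no argument.

*The second term.* We may assume $d\le n/\log^6n$. Take $b=d\,n^{-1/2}\log^4n$ and let the remaining columns all be equal, so that $X$ has rank $r=2k+1$. Every face of $K$ has dimension at least $n-r$. Thus $m\ge n-r$ and $q-m\le d+2k$.

By (i), $1-\Psi(1/a)\le Cd\log^2n/n$, and hence $1/a\le Cd\log^2n/n$. By (ii),
$$\lambda\le C\sqrt n\,\omega/a\le b\omega/\log n.$$

Project the constraint of (2) onto the orthogonal complement of the column space of $X$. The vector $\gamma$ solves the resulting system, whose minimum norm solution has squared norm distributed as $\chi^2_{n-r}/\chi^2_{d+r}$. So we may take $\omega_0=c\sqrt{n/d}/\log n$. The QUT is therefore at least $cn\,d^{-3/2}/\log^5n$.

*The third term.* We may assume $p\ge q\log^8n$. We may also assume $p\le q\sqrt n$, because duplicating columns in $E^\perp$ changes neither $K$ nor the coefficients of the pairs. Take $b=(q\sqrt n/p)\log^4n$. Define $\theta$ by $\Psi(\theta)=C_1n\log n/p$, with $C_1$ a large constant. Then $\theta\to\infty$ and $\theta\le C\sqrt{\log n}$.

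Draw the remaining columns independently and uniformly from the sphere of radius $\sqrt n$ in $E^\perp$. Writing them as normalized Gaussian vectors shows that $\mathbb P(|X_j^Tx|>\theta)\ge c\Psi(\theta)$ for each unit vector $x\in E^\perp$. The unit sphere of $E^\perp$ has a $1/n$-net with at most $(3n)^n$ points. If $C_1$ is large, a union bound over the net gives a realization with
$$\max_j|X_j^Tx|\ge\theta-n^{-1/2}\quad\text{for every unit vector }x\in E^\perp.$$
Fix this realization. Together with (11), it gives $a^2\le(\theta-n^{-1/2})^{-2}+k/b^2$.

Since $b\ge\log^4n$, we get $1/a\ge\theta-o(1/\theta)$. So $a\to0$ and $\Psi(1/a)\le2\Psi(\theta)$. By (i) and (10), $n^{1/3}\le m\le Cqn\log n/p$. Now (8) and (ii) give
$$\lambda^2a^2\le Cm\lambda a^2/V+C\lambda^2a^4.$$
As $a\to0$, the last term can be absorbed into the left side. By Lemma 2,
$$\lambda\le Cm/V\le C(q\sqrt n/p)\log^{3/2}n\le b/\log n.$$
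The reduction applies with $\omega_0=1$, so the QUT is at least $cp/(q\sqrt n\log^4n)$. ∎
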